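# THE NARROWEST MINIMAX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(A,B)$-minimax points of a polyhedron of potentials form a complex, on whose graph the simplex method can be run. Among the regular (nondegenerate) minimax sets with given $|A|$ and $|B|$, we show that a single one has the smallest edge boundaries for every cardinality at once. The comparison extends to all triangulations of a product of two simplices. We determine the least edge expansion asymptotically, as $|A|$ and $|B|$ both tend to infinity. For whole regular polyhedra of dimension $n$ it is $(1+o(1))/\sqrt{\pi n}$. We also find that the flip graph of a convex $k$-gon has expansion of exact order $k^{-1/2}$, which removes a logarithm from the known lower bound.

## 1. INTRODUCTION.

**A)** Let $X=\{0,1,\dots,n\}$, and let $\varepsilon$ be a finite semitension on $X$, so that $\varepsilon_{ii}=0$ and $\varepsilon_{ij}+\varepsilon_{jk}\ge\varepsilon_{ik}$. The problem treated in [1] is to maximize a linear form on

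$$Z=\{t\in\mathbb R^X:\ t_j-t_i\le\varepsilon_{ij},\ t_0=0\}.$$

Let $A\cup B=X$ and $A\cap B=\{0\}$. A point $t\in Z$ is *$(A,B)$-minimax* if no other point of $Z$ is $\ge t$ on $A$ and $\le t$ on $B$. These points form a union $M$ of faces, and the algorithm of [1] moves on the graph $G$ of vertices and edges of $M$. We also admit the choice $A=B=X$, for which $M=Z$.

In both cases, $t\in Z$ lies in $M$ iff its *characteristic relation*

$$S_t=\{(i,j)\in B\times A:\ t_j-t_i=\varepsilon_{ij}\}$$

has no isolated node ([1], §2; the case $A=B=X$ is trivial). Here $S_t$ is read as a bipartite graph on disjoint copies of $B$ (rows) and $A$ (columns).

We call $M$ *regular* if $S_t$ is a tree at every vertex. A cycle imposes a nontrivial linear equation on $\varepsilon$, so almost every semitension gives a regular $M$. The *type* of $M$ is $(p,q)=(|A|-1,|B|-1)$. We assume $p,q\ge1$ and set

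$$m=p+q,\qquad N=\binom mp .$$

**B)** Restricting the search to $M$ discards most of the edges of $Z$. We ask how narrow a bottleneck the remaining graph can have, and which semitension is the worst.

For a set $U$ of vertices, let $\partial U$ be the set of edges with exactly one end in $U$. The *expansion* $h(G)$ is the minimum of $|\partial U|/|U|$ over the nonempty $U$ that contain at most half of the vertices.

Let $Y=Y_{p,q}$ be the graph on the words with $p$ letters $a$ and $q$ letters $b$, two words being adjacent when they differ by one exchange $ab\leftrightarrow ba$ of consecutive letters. It is the graph of a regular minimax set of type $(p,q)$. We shall prove the following.

1) For every regular $M$ of type $(p,q)$ and every set $U$ of its vertices, $Y$ has a set of the same cardinality whose boundary is no larger (Proposition 2).

2) For every such $M$ we have $h(G)\ge h(Y)\ge\sqrt{4pq/(\pi m^3)}$. Moreover $h(Y)\sim\sqrt{8pq/(\pi m^3)}$ as $\min(p,q)\to\infty$ (Proposition 3).

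3) The least expansion of a whole regular polyhedron $Z$ is $(1+o(1))/\sqrt{\pi n}$ (Proposition 4).

4) The flip graph of the triangulations of a convex $k$-gon, $k\ge4$, has expansion at least $1/\sqrt{2\pi(k-1)}$ (Proposition 5).

**C)** In present terminology $M$ is a tropical polytope [2] and $Z$ is a polytrope [3]. For regular $M$, the number of vertices and the largest diameter are known ([4], [5]). Polynomial conductance bounds for a related walk, on the bases of totally unimodular systems, go back to [6]. We know of no earlier extremal result on the cuts of these graphs.

The graph in 4) is that of the associahedron. The best bounds we know for its expansion are $\Omega(1/(\sqrt k\log k))$ and $O(1/\sqrt k)$, due to Eppstein and Frishberg [7] (see [8] for later work on the random walk). Thus 4) settles the order.

Section 2 rests on Balinski's signature method [5]. The cells used there are those on which Mirzakhani and Vondrák [9] study Sperner colourings. Section 3 uses classical compression, as in [10]. Section 4 adapts Gaussian arguments from [11], [12] and [13]. An inequality of the same kind for Johnson graphs, sharp up to a constant factor for sets of intermediate density, is in [14].

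## 2. THE SIGNATURES OF THE MINIMAX VERTICES.

**A)** Consider the dual transportation polyhedron

$$P=\{(u,v)\in\mathbb R^B\times\mathbb R^A:\ v_j-u_i\le\varepsilon_{ij},\ u_0=0\}.$$

**LEMMA 1.** *The map $t\mapsto(t|_B,t|_A)$ carries $M$ onto the set of points of $P$ whose graph of tight pairs has no isolated node.*

*Proof.* Only surjectivity needs an argument. Let $(u,v)$ be such a point. For $k\in A\cap B$, choose tight pairs $(i,k)$ and $(k,j)$. Then

$$u_k-v_k=v_j-u_i-\varepsilon_{ik}-\varepsilon_{kj}\le0,$$

while $v_k-u_k\le\varepsilon_{kk}=0$. So $u$ and $v$ are restrictions of one potential $t$.

Given $k,l\in X$, there are $i\in B$ and $j\in A$ with $t_k=t_i+\varepsilon_{ik}$ and $t_j=t_l+\varepsilon_{lj}$ (take $i=k$ if $k\in B$, and $j=l$ if $l\in A$). Hence $t_l-t_k\le\varepsilon_{ij}-\varepsilon_{ik}-\varepsilon_{lj}\le\varepsilon_{kl}$, and $t\in Z$. ∎

A face of $P$ is bounded iff its tight graph has no isolated node. Therefore $M$ is the complex of bounded faces of $P$.

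From now on $M$ is regular. We identify each vertex with its tree, which has $m+2$ nodes and $m+1$ pairs. Two vertices are adjacent iff their trees differ by the replacement of one pair.

**B)** The *signature* of a tree $T$ is the vector $x=(\deg_T i-1)_{i\in B}$. It belongs to

$$\Lambda_p=\Big\{x\in\mathbb Z_{\ge0}^B:\ \sum_i x_i=p\Big\},$$

a set of $N$ points. We need two known properties, whose proofs we include.

(α) *Let $(i,j)\in T$, neither $i$ nor $j$ being a leaf. Let $D\ni i$ and $C\ni j$ be the components of $T-(i,j)$. Then $T$ has a neighbour $T-(i,j)+(i',j')$ with $i'\in C$ and $j'\in D$.*

Indeed, raise the block $D$ relative to $C$. The only inequalities that tighten are those from a row of $C$ to a column of $D$. Such a row and such a column exist, because $j$ and $i$ are not leaves. The motion therefore stops at a vertex, and by regularity exactly one pair enters.

(β) *Distinct vertices have distinct signatures.*

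Let $T,T'$ belong to the points $(u,v)\neq(u',v')$. The function $d=(u'-u,v'-v)$ on the nodes is not constant. Let $H$ be the set where it is largest. We have $d_j\ge d_i$ for $(i,j)\in T'$, and $d_j\le d_i$ for $(i,j)\in T$.

The pairs of $T'$ with row in $H$ thus lie inside $H$, and there are at most $|H|-1$ of them. The pairs of $T$ with row outside $H$ lie outside $H$, and there are at most $m+1-|H|$ of them. So at least $|H|$ pairs of $T$ have their row in $H$, and the signatures differ.

**C)** For $z\in\Lambda_{p-1}$, the *cell* of $z$ is the set $\{z+e_i:\ i\in B\}\subset\Lambda_p$, where the $e_i$ are the unit vectors.

**PROPOSITION 1.** *The signature is a bijection from the vertices of $G$ onto $\Lambda_p$. Every edge of $G$ lies in exactly one cell, and every cell induces a connected subgraph of $G$.*

*Proof.* By (β), adjacent vertices have signatures $z+e_i$ and $z+e_{i'}$ with $i\ne i'$. Here $z$ is determined as their coordinatewise minimum.

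Let $T$ have signature $z+e_i$, and let $r\ne i$ be a row. Let $(i,j)$ be the first pair on the path of $T$ from $i$ to $r$. The row $i$ has degree $z_i+2\ge2$, and $j$ is interior to the path. So (α) applies. It gives a neighbour $T'$ of signature $z+e_{i'}$, and both $i'$ and $r$ lie in $C$.

If $i'\ne r$, repeat the step with $T'$ and $i'$. The path from $i'$ to $r$ lies in $C$, so the new block contains $D\cup\{i'\}$. Since the block grows at each step, we arrive at the signature $z+e_r$ without leaving the cell.

Thus a cell that contains one signature consists of signatures and is connected. Any two points of $\Lambda_p$ are linked by a chain of overlapping cells, so every point is a signature. ∎

**D)** We now realize $Y$. Write $B=\{b_0,\dots,b_q\}$ and $A=\{a_0,\dots,a_p\}$, where $a_0=b_0=0$ is the only common element. With $K=pq$, put $\varepsilon_{0k}=\varepsilon_{k0}=K$ for $k\neq0$, and

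$$\varepsilon_{b_ia_j}=2K-ij\qquad(i,j\ge1).\tag{1}$$

Give the value $2K$ to the other pairs of distinct nodes. All these values lie in $[K,2K]$, so $\varepsilon$ is a semitension.

For all $i,j\ge0$, the number $\varepsilon_{b_ia_j}$ is $-ij$ plus a row term and a column term. If $(b_i,a_j)$ and $(b_{i'},a_{j'})$ are both tight, comparison with the two crossed pairs gives $(i'-i)(j'-j)\ge0$. Hence every tree is a staircase from $(0,0)$ to $(q,p)$.

The staircase of signature $x$ is coded by the word

$$a^{x_0}\,b\,a^{x_1}\,b\cdots b\,a^{x_q}.$$

All words occur, by Proposition 1. Two staircases differ in one pair iff their words differ by one exchange. So $G=Y$, and in $Y$ the cell of $z$ induces the path

$$z+e_0,\ z+e_1,\ \dots,\ z+e_q.\tag{2}$$

## 3. THE COMPARISON OF BOUNDARIES.

**A)** Number the rows $0,\dots,q$, and identify the vertices of both $G$ and $Y$ with $\Lambda_p$. For $U\subset\Lambda_p$, let $\sigma(U)$ be the number of cells that meet both $U$ and its complement $U^c$. By Proposition 1, each of these cells contains a boundary edge, and no edge lies in two cells. Hence

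$$|\partial_GU|\ge\sigma(U).\tag{3}$$

Let $\operatorname{sh}U$ be the set of those $z\in\Lambda_{p-1}$ whose cell meets $U$. Then

$$\sigma(U)=|\operatorname{sh}U|+|\operatorname{sh}U^c|-|\Lambda_{p-1}|.\tag{4}$$

Fix two distinct rows $i,r$. A *line* of $\Lambda_p$, or of $\Lambda_{p-1}$, is a class of points that agree outside the coordinates $i,r$. Order each line by decreasing $i$-th coordinate. The *compression* $\mathcal C_{ir}U$ is obtained by replacing the part of $U$ on each line by the initial segment of the same size.

**LEMMA 2.** $\sigma(\mathcal C_{ir}U)\le\sigma(U)$.

*Proof.* The complement of $\mathcal C_{ir}U$ is $\mathcal C_{ri}(U^c)$. By (4), it is enough to show that no compression increases $|\operatorname{sh}U|$.

Let $\ell$ be a line of $\Lambda_{p-1}$. Then $\ell^+=(\ell+e_i)\cup(\ell+e_r)$ is a line of $\Lambda_p$. View $\ell^+$ as a path whose links $\{z+e_i,z+e_r\}$ are indexed by $z\in\ell$. The set $\ell\cap\operatorname{sh}U$ is the union of

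a) the set of links that meet $U\cap\ell^+$, and

b) the sets $(U\cap(\ell+e_k))-e_k$, for $k\ne i,r$.

The set a) has at least $\min(|U\cap\ell^+|,|\ell|)$ elements. This is clear if $\ell^+\subset U$. Otherwise, fix a point of $\ell^+\setminus U$, and assign to each point of $U\cap\ell^+$ the link leading towards it.

After compression, a) has exactly this minimum size, and the sets b) keep their sizes. Moreover all of them are then initial segments of $\ell$, so their union is the largest of them. It is therefore no larger than the original union. ∎

**B)** Call $U$ *stable* if $z+e_r\in U$ and $i<r$ imply $z+e_i\in U$. In terms of words, $U$ is closed under $ba\to ab$.

**PROPOSITION 2.** *Let $G$ be the graph of a regular minimax set of type $(p,q)$. To every set $U$ of its vertices one can assign a stable set $U^\circ$ of vertices of $Y$, in such a way that*

$$|U^\circ|=|U|,\qquad|\partial_YU^\circ|\le|\partial_GU|,$$

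*and that $U\subset V$ implies $U^\circ\subset V^\circ$.*

*Proof.* Apply the compressions $\mathcal C_{ir}$, $i<r$, repeatedly in a fixed cyclic order. Whenever a set changes, the nonnegative integer $\sum_{x\in U}\sum_k kx_k$ decreases. So after finitely many rounds each subset $U$ has reached a set $U^\circ$ fixed by all these compressions, that is, a stable set. Compressions preserve cardinalities and inclusions.

A stable set meets each path (2) in an initial segment. Hence every cell that it splits contains exactly one edge of its boundary in $Y$. With Lemma 2 and (3),

$$|\partial_YU^\circ|=\sigma(U^\circ)\le\sigma(U)\le|\partial_GU|.\qquad∎$$

**REMARKS.**

1) In particular, $Y$ has the least expansion and the least bisection width of its type. Since inclusions are preserved, an ordering of the vertices of $G$ is carried to one of $Y$ in which no initial segment has a larger boundary. So $Y$ also has the least cutwidth and the shortest linear arrangement.

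2) Only (α) and (β) were used. The maximal simplices of any triangulation of the product of simplices $\Delta_p\times\Delta_q$ are spanning trees of the complete bipartite graph with these two properties (see [15], and [16], §12). Hence Propositions 1, 2 and 3 hold for the dual graph of every such triangulation, whether or not it comes from a height function. The graph $Y$ belongs to the staircase triangulation.

## 4. THE WIDTH OF THE BOTTLENECK.

**A)** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Set

$$\kappa=2\sqrt{pq}\;m^{-3/2}.$$

By Proposition 2 we need only study a stable set $U$ of words, neither empty nor full. Write

$$\alpha=\frac{|U|}N,\qquad \Pi=\frac{\sqrt2\,|\partial U|}{\kappa N}=\frac{m|\partial U|}N\sqrt{\frac1{2p}+\frac1{2q}}\,.$$

We shall represent $U$ by a set of Gaussian measure $\alpha$ and Gaussian perimeter at most $\Pi$.

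Let $W=(\xi_0,\dots,\xi_p,\xi'_0,\dots,\xi'_q)$ consist of independent standard Gaussian vectors of the plane, which we call its *components*. Put

$$R^2=\sum_j|\xi_j|^2,\qquad y_j=|\xi_j|^2/R^2,\qquad s_k=y_0+\dots+y_{k-1}\quad(1\le k\le p).$$

Define $R'$ and $s'_1,\dots,s'_q$ in the same way from the $\xi'_i$.

The $|\xi_j|^2$ are independent exponential variables. So the $s_k$ are distributed as the order statistics of $p$ uniform points of $[0,1]$, they are independent of $R$, and $\mathbf E R^{-2}=1/(2p)$. The same holds for the primed variables, with $q$ in place of $p$.

Mark the points $s_k$ with $a$ and the points $s'_l$ with $b$, and read from left to right. The resulting word is uniformly distributed. Let $f(W)$ be $1$ if it lies in $U$, and $0$ otherwise. Then $\mathbf Ef=\alpha$, and $f$ is even in each component.

For a word $w$, let $\Gamma(w)$ be the set of $(k,l)$ such that the $k$-th $a$ precedes the $l$-th $b$. A word $w'$ can be reached from $w$ by exchanges $ba\to ab$ iff $\Gamma(w')\supset\Gamma(w)$. As $U$ is stable and not full, $\Gamma(w)\neq\emptyset$ for $w\in U$. Define

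$$\tau=\min_{w\in U}\ \max_{(k,l)\in\Gamma(w)}(s_k-s'_l).$$

Almost surely, $f=1$ iff $\tau<0$. Likewise $\tau<\delta$ iff the word lies in $U$ after all the $s_k$ are moved left by $\delta$.

Keep $p,q$ fixed and let $\delta\to0$. Outside an event of probability $O(\delta^2)$, at most one of the numbers $|s_k-s'_l|$ is below $\delta$. In that case $0<\tau<\delta$ means that the word is the outer end of an edge of $\partial U$, and that the two points exchanged along this edge are at distance less than $\delta$. A given spacing of $m$ uniform points is less than $\delta$ with probability $1-(1-\delta)^m$, independently of the word. Therefore

$$\mathbf P(0<\tau<\delta)=\delta\,m|\partial U|/N+O(\delta^2).\tag{5}$$

Let $g_\delta$ equal $1$ for $\tau\le0$, $1-\tau/\delta$ for $0<\tau<\delta$, and $0$ for $\tau\ge\delta$. Direct differentiation gives

$$|\nabla s_k|^2=\frac{4s_k(1-s_k)}{R^2}\le\frac1{R^2},\qquad|\nabla_{\xi_j}s_k|\le\frac{2\sqrt{y_j}}R.\tag{6}$$

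So $|\nabla\tau|^2\le R^{-2}+R'^{-2}$ almost everywhere. The function $g_\delta$ is bounded and locally Lipschitz off two subspaces of codimension at least $4$, and its gradient is square integrable. Hence it lies in the Gaussian Sobolev space, and the usual gradient inequalities apply to it. Since $\tau$ is independent of $(R,R')$, (5) and the Cauchy–Schwarz inequality give

$$\limsup_{\delta\to0}\mathbf E|\nabla g_\delta|\le\Pi.\tag{7}$$

**B)** We draw three consequences.

First, Bobkov's inequality [11] states that $I(\mathbf Eg)\le\mathbf E\sqrt{I(g)^2+|\nabla g|^2}$ for $g$ with values in $[0,1]$. Since $g_\delta\to f$ and $I(g_\delta)\to0$ almost surely,

$$\Pi\ge I(\alpha).\tag{8}$$

Second, let $\tilde W$ be an independent copy of $W$, and let $W^\theta=W\cos\theta+\tilde W\sin\theta$. The derivative of $W^\theta$ in $\theta$ is a standard Gaussian vector independent of $W^\theta$. Integration along the arc, as in [12], gives

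$$\mathbf E|g(W)-g(W^\theta)|\le\theta\sqrt{2/\pi}\;\mathbf E|\nabla g|.$$

By (7),

$$\mathbf P\big(f(W)\ne f(W^\theta)\big)\le\theta\sqrt{2/\pi}\;\Pi\qquad(0<\theta\le\pi/2).\tag{9}$$

Third, define the *influence* of a component as the expected variance of $f$ when all the other components are fixed. Apply the preceding integration to $\xi_j$ alone, with $\theta=\pi/2$. It shows that the influence of $\xi_j$ is at most $\limsup_{\delta\to0}\mathbf E|\nabla_{\xi_j}g_\delta|$. By (6), for $0<\beta<1$,

$$\mathbf E|\nabla_{\xi_j}g_\delta|\le\frac{2}{\delta\sqrt{2p}}\Big(\sqrt\beta\;\mathbf P(0<\tau<\delta)+\mathbf P(0<\tau<\delta,\ y_j>\beta)\Big).$$

To bound the last probability, fix $s'$ and $y_1,\dots,y_{p-1}$. Then $\tau$ has slope $1$ in $y_0$, so $y_0$ is confined to an interval of length $\delta$. The condition $y_j>\beta$ forces a specified one of $y_1,\dots,y_{p-1},y_0+y_p$ to exceed $\beta$. This confines $(y_1,\dots,y_{p-1})$ to a set of volume $(1-\beta)^{p-1}/(p-1)!$. The density of $(y_0,\dots,y_{p-1})$ is $p!$, so the probability is at most $\delta p(1-\beta)^{p-1}$.

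With $\beta=p^{-1/2}$, the influence of $\xi_j$ is at most

$$2p^{-1/4}\,\Pi+\sqrt{2p}\,(1-p^{-1/2})^{p-1}.\tag{10}$$

The same bound, with $q$ in place of $p$, holds for the $\xi'_i$.

**C)** When the influences are small, evenness improves (8) by a factor $\sqrt2$. The following proof adapts the induction of De, Mossel and Neeman [13].

**LEMMA 3.** *Consider a sequence of $\{0,1\}$-valued functions $f$, each depending on finitely many independent standard Gaussian components and even in each of them. Suppose that $\mathbf Ef\to\alpha\in(0,1)$, that the largest influence tends to $0$, and that all the functions satisfy (9) with one constant $\Pi$. Then $\Pi\ge\sqrt2\,I(\alpha)$.*

*Proof.* Fix $\theta\in(0,\pi/2)$ and put $\rho=\cos^2\theta$. Let $J(x,y)$ be the probability that two standard normal variables of correlation $\rho$ lie below $\Phi^{-1}(x)$ and $\Phi^{-1}(y)$ respectively. Then $J(x,y)=xy$ on $\{0,1\}^2$. In the open unit square $J$ is smooth, and differentiation gives

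$$0\le J_x,J_y\le1,\qquad J_{xx},J_{yy}<0,\qquad J_{xx}J_{yy}=\rho^2J_{xy}^2.\tag{11}$$

Fix $\gamma\in(0,1/2)$. Let $Qf(W)=\mathbf E[f(W^\gamma)\mid W]$, and let $g=\gamma+(1-2\gamma)Qf$. This function is even in each component and takes values in $[\gamma,1-\gamma]$. By (9), $\mathbf E|g-f|\le\gamma(1+\Pi)$.

Let $g_k$ be the conditional expectation of $g$ given the first $k$ components, and let $D_k=g_k-g_{k-1}$. Condition on the first $k-1$ components of both $W$ and $W^\theta$. Then $D_k(W)$ and $D_k(W^\theta)$ are even functions, of mean zero, of the respective $k$-th components. Their Hermite expansions start in degree $2$, so their correlation is at most $\cos^2\theta=\rho$ in absolute value.

Expand $J(g_k(W),g_k(W^\theta))$ by Taylor's formula about $(g_{k-1}(W),g_{k-1}(W^\theta))$. The linear term has conditional mean zero. The quadratic term has nonpositive conditional mean, by (11) and the bound on the correlation. Summing over $k$,

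$$\mathbf EJ\big(g(W),g(W^\theta)\big)\le J(\mathbf Eg,\mathbf Eg)+c(\gamma,\theta)\sum_k\mathbf E|D_k|^3,\tag{12}$$

where $c(\gamma,\theta)$ comes from the third derivatives of $J$ on $[\gamma,1-\gamma]^2$.

Let $F_k$ be the corresponding martingale differences of $f$, so that $D_k=(1-2\gamma)QF_k$. Nelson's hypercontractive inequality [17] gives $\|QF_k\|_r\le\|F_k\|_2$ for $r=1+\cos^{-2}\gamma$, and here $2<r<3$. Since $|D_k|\le1$ and $\sum_k\|F_k\|_2^2\le1$,

$$\sum_k\mathbf E|D_k|^3\le\sum_k\|F_k\|_2^r\le\max_k\|F_k\|_2^{r-2}.$$

This tends to $0$, because $\|F_k\|_2^2$ is at most the $k$-th influence.

As $J$ is $1$-Lipschitz in each variable, (12) now yields

$$\limsup\mathbf E\,f(W)f(W^\theta)\le J(\alpha,\alpha)+4\gamma(1+\Pi).$$

Let $\gamma\to0$ and use (9). With $\cos\omega=\rho$ and $\nu=\Phi^{-1}(\alpha)$, we obtain

$$\theta\sqrt{2/\pi}\;\Pi\ \ge\ 2\big(\alpha-J(\alpha,\alpha)\big)=\frac1\pi\int_0^\omega\exp\Big(-\frac{\nu^2}{1+\cos\psi}\Big)d\psi .$$

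The equality holds because the derivative of $J$ in $\rho$ is the bivariate normal density. Finally $\omega\sim\sqrt2\,\theta$ as $\theta\to0$, whence $\Pi\ge e^{-\nu^2/2}/\sqrt\pi=\sqrt2\,I(\alpha)$. ∎

**D)** We can now collect the estimates.

**PROPOSITION 3.** *Let $G$ be the graph of a regular minimax set of type $(p,q)$, and let $U$ be a set of $\alpha N$ vertices.*

1) *Always $|\partial U|\ge\kappa N\,I(\alpha)/\sqrt2$. In particular $h(G)\ge\sqrt{4pq/(\pi m^3)}$.*

2) *For every $\eta>0$ we have $|\partial U|\ge\kappa N\,(I(\alpha)-\eta)$, provided that $\min(p,q)$ exceeds a number depending only on $\eta$.*

3) *The least value of $h(G)$ is $h(Y_{p,q})$, and*

$$h(Y_{p,q})\sim\sqrt{\frac{8pq}{\pi m^3}}\qquad\text{as }\min(p,q)\to\infty.$$

*Proof.* By Proposition 2, we may assume that $G=Y$ and that $U$ is stable.

1) The first inequality is (8). The second follows because, by concavity, $I(\alpha)\ge\alpha\sqrt{2/\pi}$ for $\alpha\le1/2$.

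2) Otherwise there is a sequence of counterexamples with $\min(p,q)\to\infty$. On them $I(\alpha)>\eta$, so along a subsequence $\alpha\to\bar\alpha\in(0,1)$. Eventually $\Pi\le\sqrt2\,(I(\bar\alpha)-\eta/2)$. By (10) the influences tend to $0$, and Lemma 3 gives a contradiction.

3) The claimed value is $\kappa\sqrt{2/\pi}$. Since $I(\alpha)/\alpha\to\infty$ as $\alpha\to0$, there is a fixed $\alpha_0>0$ below which 1) already gives $|\partial U|/|U|\ge\kappa\sqrt{2/\pi}$. For $\alpha_0\le\alpha\le1/2$, part 2) gives $|\partial U|/|U|\ge\kappa(\sqrt{2/\pi}-\eta/\alpha_0)$. This proves the lower bound.

For the upper bound, take $k=\lceil p/2\rceil$ and $l=\lceil q/2\rceil$. Let $U$ consist of the words whose $k$-th $a$ precedes their $l$-th $b$. Then $\alpha=\mathbf P(s_k<s'_l)\to1/2$, by the asymptotic normality of sample medians. The boundary edges correspond to the words in which the $k$-th $a$ immediately precedes the $l$-th $b$. By Stirling's formula,

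$$|\partial U|=\binom{k+l-2}{k-1}\binom{m-k-l}{p-k}\sim\binom{m-2}{p-1}\sqrt{\frac{2m}{\pi pq}}\sim N\sqrt{\frac{2pq}{\pi m^3}}.$$

It remains to divide by $\min(|U|,|U^c|)\sim N/2$. ∎

**REMARK.** An edge of $G$ at $T$ is obtained by dropping a pair with no leaf end. The rows that are not leaves carry at most $2p$ pairs, and the columns that are not leaves at most $2q$. So the maximum degree of $G$ is at most $2\min(p,q)$.

By the discrete Cheeger inequality, the least positive Laplacian eigenvalue of $G$ is at least $h(G)^2/(4\min(p,q))\ge1/(2\pi m^2)$. For $Y$ it is $2-2\cos(\pi/m)<\pi^2/m^2$ (see [18]). Thus the least spectral gap in type $(p,q)$ has order $m^{-2}$, uniformly in $p$ and $q$.

## 5. THE WHOLE POLYHEDRON AND THE ASSOCIAHEDRON.

**A)** Take $A=B=X$, so that $M=Z$ and $p=q=n$. The regular $Z$ are those with the largest possible number $\binom{2n}n$ of vertices (cf. [3]).

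**PROPOSITION 4.** *The graph of every regular $Z$ has expansion at least $1/\sqrt{2\pi n}$. The least expansion among the regular $Z$ is $(1+o(1))/\sqrt{\pi n}$, and this remains true when $\varepsilon$ is required to be a metric.*

*Proof.* Proposition 3 gives both lower bounds.

For the upper bound, split $X$ into sets $X_1,X_2$ of sizes $n_1+1$ and $n_2+1$, where $n_1+n_2=n-1$ and $|n_1-n_2|\le1$. Choose numbers $\varepsilon_{ij}=\varepsilon_{ji}$, $i<j$, linearly independent over $\mathbb Q$, lying in $(1,2)$ inside each part and in $(3,4)$ between the parts. They define a metric.

For $i\ne j$, the pairs $(i,j)$ and $(j,i)$ are never tight together. A tight cycle would therefore give a nontrivial rational relation. So $Z$ is regular, and so are the polyhedra $Z_1,Z_2$ of the two parts.

At every vertex some tight pair joins the two parts. Such pairs cannot occur in both directions. Indeed, if $t_j-t_i>3$ and $t_{i'}-t_{j'}>3$ with $i,i'\in X_1$ and $j,j'\in X_2$, then

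$$6<(t_j-t_{j'})+(t_{i'}-t_i)<4.$$

The vertices thus fall into two classes, which are exchanged by $t\mapsto-t$ and so have equal size.

The relation of an edge between the two classes has no pair joining the parts. It therefore consists of a spanning tree for each part, and the edge is determined by a vertex of $Z_1$ and a vertex of $Z_2$. Hence

$$h(G)\le2\binom{2n_1}{n_1}\binom{2n_2}{n_2}\Big/\binom{2n}n\sim\frac1{\sqrt{\pi n}}.\qquad∎$$

**B)** Let $\mathcal A_k$ be the graph of the triangulations of a convex $k$-gon, two of them being adjacent when they differ by the flip of one diagonal.

**PROPOSITION 5.** *For $k\ge4$ we have $h(\mathcal A_k)\ge1/\sqrt{2\pi(k-1)}$. Together with the upper bound $O(k^{-1/2})$ of* [7]*, this gives $h(\mathcal A_k)=\Theta(k^{-1/2})$.*

*Proof.* Let $\mathcal B_k$ be the graph of the cyclohedron of dimension $k-1$. Its vertices are the centrally symmetric triangulations of a $2k$-gon. Its edges are the flips of a diameter or of a symmetric pair of diagonals. By [19], §6, it is the dual graph of a triangulation of $\Delta_{k-1}\times\Delta_{k-1}$. So Proposition 3 and Remark 2 of §3 give $h(\mathcal B_k)\ge1/\sqrt{2\pi(k-1)}$.

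A symmetric triangulation has exactly one diameter $\{v,v+k\}$, and it is determined by its half on the corners $v,v+1,\dots,v+k$. Let $w$ be the apex of the triangle of this half that rests on the diameter. Identify $v$ with $v+k$, collapsing that triangle. We obtain a triangulation $\Theta$ of the $k$-gon, with corners numbered modulo $k$, together with a marked oriented side or diagonal $(v,w)$. The construction is reversible, so each $\Theta$ has $2(2k-3)$ preimages.

Flipping the diameter, or another side of the collapsed triangle, changes only the mark. The remaining flips are exactly the flips of unmarked diagonals of $\Theta$, and they keep the mark. So each edge of $\mathcal A_k$ has $2(2k-4)$ preimages.

Let $U$ be a nonempty set of at most half the vertices of $\mathcal A_k$. Its preimage contains at most half the vertices of $\mathcal B_k$, and therefore

$$h(\mathcal B_k)\le\frac{2(2k-4)\,|\partial U|}{2(2k-3)\,|U|}\le\frac{|\partial U|}{|U|}.\qquad∎$$

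**CONCLUDING REMARK.** Regularity cannot be dropped from the bounds on $h(G)$. Let $p=q=2k$, and let $\Omega$ be the union of the two $k\times k$ corner squares of $[0,2k]^2$ that contain neither $(0,0)$ nor $(2k,2k)$. In (1), replace $ij$ by the area of $\Omega\cap([0,i]\times[0,j])$.

This is a limit of semitensions whose trees are the staircases. Its graph is obtained from $Y$ by contracting the exchanges across unit squares outside $\Omega$, since these are exactly the exchanges that leave the potential unchanged. No staircase enters the interior of both corner squares. So the graph consists of two copies of $Y_{k,k}$ glued at an end vertex, and a single edge separates $\binom{2k}k-1$ vertices from the other $\binom{2k}k$.

We have not found a closed form for $h(Y_{p,q})$ at finite $p,q$. Nor do we know whether $Y$ has exactly the least spectral gap of its type.
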